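# A Necessary and Sufficient Condition for the Convergence of Continuous-depth Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Kulick and Tang proved that solutions of Graph Neural Differential Equations (GNDEs) converge along whole trajectories when the features converge and the graphs converge to a graphon in all homomorphism densities. We determine when this conclusion holds. Fix any width, any number of layers and a nonlinear analytic activation such as tanh. Let the features be bounded, with one of them bounded below by a positive constant. For a generic time-varying filter, *trajectory-wise convergence holds if and only if the densities of feature-weighted trees converge*. The graphs may be dense or sparse, directed or undirected, and we give an explicit condition under which a filter qualifies. Moreover, if the node average of one channel of one such model converges on an arbitrarily short time interval, then every GNDE converges. No network of finite depth has this property. We also replace the box-counting rate for unweighted graphs by a sharp rate. For band and threshold graphons it is $n^{-1}$ instead of $n^{-1/2+\epsilon}$.

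## 1 Introduction

A GNDE evolves node features by an ordinary differential equation whose velocity is a graph neural network (Poli et al., 2019). Its parameters do not depend on the graph, so it can be trained on a small graph and run on a large one. This practice is justified when the solutions have a limit as the graph grows.

Yan, Kulick and Tang (2025), cited below as YKT, established such a limit. Suppose that graphs with features converge to a graphon with features. Their Theorem 4 states that, after the nodes are relabelled, the GNDE solutions converge in $C([0,T];L^2)$. Its hypothesis involves the density of every finite motif and is informative only for dense graphs.

> **Question.** For a given GNDE, along exactly which graph sequences do the trajectories converge?

Some models must be excluded, since the zero filter ignores the graph. One might still expect the answer to depend on the model, because a narrow network stores little information at each node. We show that for generic time-varying filters it does not, even at width one.

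**Overview of the results**

- **A weaker sufficient condition.** Every GNDE converges once the features converge and the shift operators converge strongly on one invariant subspace (Theorem 1). This contains YKT's Theorem 4.
- **One trajectory determines all trees.** For generic filters, each rooted tree count is approximated by a linear combination of snapshots of one channel, uniformly over all graphs (Theorem 2).
- **Characterization.** For these filters, the conclusion of YKT's theorem is equivalent to convergence of tree densities. It is also equivalent to convergence of a single real-valued curve (Theorem 3, our main result).
- **Convergence rates.** For unweighted graphs sampled from a $\{0,1\}$-valued graphon, the worst-case contribution of the graph to the error is the $L^2$ error of the degree function (Theorem 4).

### 1.1 Novelty and positioning to related work

**Limits of GNDEs.** YKT adapt the stability method of Medvedev (2014). Yan, Wang and Tang (2026) extend the analysis to sparse random graphs and adjoint gradients. These works give sufficient conditions. We do not treat random sampling rates or gradients.

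**Trees and message passing.** The closest results concern finite depth. Böker et al. (2023) show that tree densities of graphons converge exactly when the outputs of *all* message-passing networks converge. They build on Grebík and Rocha (2022) and Böker (2021). Rauchwerger et al. (2025) and Amran et al. (2026) develop this theory for attributed and for sparse graphs. Tree observables also govern mean-field limits (Jabin et al., 2025; Zhou, 2024). Our sufficiency statement is a continuous-depth version of these ideas.

The new part is necessity for *one fixed model of arbitrary width*, which is false at finite depth (Example 3). Amir et al. (2023) and Bravo et al. (2024) show that narrow analytic networks separate finite graphs as colour refinement does. There the depth grows with the graphs, and separation does not give a statement about limits.

**Control theory.** We view the filter as a control. That one input can reveal as much as all inputs is known for finite-dimensional analytic systems (Sussmann, 1979; Sontag and Wang, 2008). Our use of roughness is modelled on the Doob–Meyer theorem for rough paths (Friz and Shekhar, 2013). Lie brackets were applied to neural ODEs by Cuchiero et al. (2020) and by Agrachev and Sarychev (2022). The step specific to graphs is Lemma 10. It produces products and graph shifts from brackets, without auxiliary channels.

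| | YKT | Finite-depth theory | This paper |
|---|---|---|---|
| Condition on graphs | all motifs | trees | trees |
| Sufficient | yes | yes | yes |
| Necessary for convergence of | no converse | all networks together | one generic model |

## 2 Notation and Preliminary Concepts

Let $I=[0,1]$, and let $\|\cdot\|_p$ be the norm of $L^p(I)$. For vector-valued functions, $\|Z\|_2^2=\sum_f\|Z_f\|_2^2$. For trajectories we use
$$\|X\|_T:=\Big\|\sup_{t\in[0,T]}|X(\cdot,t)|\Big\|_2 ,$$
which dominates the norm of $C([0,T];L^2)$. Time intervals are closed and have positive length. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

### 2.1 Graph-feature pairs

A *pair* $(A,Z)$ consists of a linear operator $A$ on $L^2(I)$ of norm at most one and features $Z\in L^2(I;\mathbb R^F)$. A graphon $W$ gives the integral operator $A=T_W$.

Consider a graph with $N$ nodes and a shift matrix $S$ of spectral norm at most one. Split $I$ into equal intervals $I_1,\dots,I_N$. Represent the features by a step function, and set
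$$Ax(u)=\sum_jS_{ij}\,N\int_{I_j}x\qquad(u\in I_i).$$
YKT take $S$ to be the adjacency matrix divided by $N$. Relabelling the nodes by a permutation $\pi$ gives a pair $(A^\pi,Z^\pi)$.

For $M\ge1$, let $\mathfrak D_M$ be the set of pairs with
$$\|Ax\|_\infty\le\|x\|_\infty\ \ (x\in L^\infty),\qquad \|Z_f\|_\infty\le M\ \ (1\le f\le F),\qquad Z_1\ge 1/M .$$
The conditions on $A$ hold for graphons, and for every shift matrix whose absolute row and column sums are at most one. Symmetry is not required. The last condition holds if the first feature is a constant bias input, and in particular for featureless graphs with $Z=1$.

### 2.2 Tree densities

*Tree functions* are the expressions built from $1,Z_1,\dots,Z_F$ by taking products and applying $A$. There are countably many. We write $\tau(A,Z)$ for the value of such an expression, and call
$$t(\tau;A,Z):=\int_I\tau(A,Z)$$
a *tree density*. Each $\tau$ describes a rooted tree with a monomial $m_i$ at each vertex $i$. For a graphon,
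$$t(\tau;T_W,Z)=\int\prod_{\text{edges }ij}W(u_i,u_j)\prod_i m_i(Z(u_i))\,du .$$

Let $\mathcal C(A,Z)$ be the smallest $\sigma$-algebra, containing the null sets, for which $Z$ is measurable and $L^2(\mathcal C)$ is $A$-invariant. For a pair in $\mathfrak D_M$, the tree functions span an $A$-invariant algebra of bounded functions. By the monotone class theorem, its $L^2$-closure is $L^2(\mathcal C(A,Z))$.

### 2.3 Graph Neural Differential Equations

We use the architecture of YKT, with $F$ channels, $L$ layers and $K$ filter taps. Given matrices $h^{(\ell)}_k\in\mathbb R^{F\times F}$, put
$$x^{(0)}=x,\qquad x^{(\ell)}=\sigma\Big(\sum_{k=0}^{K-1}A^kx^{(\ell-1)}h_k^{(\ell)}\Big),\qquad \mathrm{NN}(x;A,h):=x^{(L)} .$$
We regard $h$ as a point of $\mathbb R^P$, where $P=LKF^2$. A *filter* is a map $H:[0,T]\to\mathbb R^P$. The equation is
$$\dot X(t)=\mathrm{NN}(X(t);A,H(t)),\qquad X(0)=Z. \tag{1}$$
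For a finite graph, (1) is the GNDE written with step functions. For $A=T_W$, it is the Graphon-NDE of YKT.

## 3 Main Results

### 3.1 Infinite-Node Limits and a Sufficient Condition

We keep the two standing assumptions of YKT.

- **AS0.** The filter $H$ is continuous.
- **AS1.** The activation $\sigma$ is $L_\sigma$-Lipschitz and $\sigma(0)=0$.

The right side of (1) is then continuous in $t$ and uniformly Lipschitz on $L^2$. Hence every pair has a unique solution.

**Theorem 1** (Sufficient condition, proof in Appendix A). *Assume AS0 and AS1. Let $X_n$ and $X$ solve (1) for the pairs $(A_n,Z_n)$ and $(A,Z)$. Suppose that*
$$\|Z_n-Z\|_2\to0\quad\text{and}\quad\|A_nx-Ax\|_2\to0\ \text{ for every }x\in L^2(\mathcal C(A,Z)). \tag{2}$$
*Then $\|X_n-X\|_T\to0$.*

**Discussion.** The hypothesis of YKT's Theorem 4 gives, after relabelling, convergence of the features in $L^2$ and of the graphons in cut norm. The latter implies convergence in operator norm (Janson, 2013, Lemma E.6), so (2) holds. The next subsection shows that (2) cannot be weakened for a generic model.

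### 3.2 Trajectory-Wise Convergence

The converse needs one more assumption.

- **AS2.** The activation $\sigma$ is real analytic and not linear, and $K\ge2$.

Examples are tanh, GELU, SiLU, and softplus shifted to vanish at zero.

**Definition.** A continuous filter is *spanning* if the following holds. For every $M$, channel $f$, interval $J\subset[0,T]$, tree function $\tau$ and $\epsilon>0$, there are finitely many times $t_j\in J$ and numbers $c_j$ such that
$$\sup_{(A,Z)\in\mathfrak D_M}\Big\|\tau(A,Z)-\sum_jc_jX_f(t_j)\Big\|_\infty<\epsilon. \tag{3}$$
Here $X$ solves (1) for $(A,Z)$. The times and coefficients do not depend on the pair.

**Definition.** A filter $H$ is *rough* if, for some $k\ge0$, it is of class $C^k$ and $U=H^{(k)}$ has the following property. For every coordinate $i$, interval $J\subset[0,T]$ and constant $C$, there are $s,t\in J$ with
$$|U_i(s)-U_i(t)|>C\Big(|s-t|+\sum_{j\ne i}|U_j(s)-U_j(t)|\Big). \tag{4}$$

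Thus no coordinate of $U$ is, on any interval, a Lipschitz function of time and the other coordinates. An explicit example is
$$\Xi_i(t)=\sum_{m\ge1,\ m\equiv i\ (\mathrm{mod}\ P)}\frac{\sin\big((m!)^2t\big)}{m!},\qquad 1\le i\le P .$$

**Theorem 2** (Spanning filters, proof in Appendix B). *Assume AS1 and AS2, and let $F,L\ge1$ be arbitrary.*

1. *Every rough filter is spanning.*
2. *Let $H^0$ be a Lipschitz filter and $\epsilon\neq0$. Then $H^0+\epsilon\Xi$ is rough. If $B$ is a standard Brownian motion in $\mathbb R^P$, then $H^0+\epsilon B$ is almost surely rough.*
3. *For each $k\in\{0,1,\dots,\infty\}$, the spanning filters contain a countable intersection of dense open subsets of $C^k([0,T];\mathbb R^P)$.*

Below, *every GNDE* means equation (1) with any architecture and horizon, any filter and activation satisfying AS0 and AS1, and initial condition $\phi(Z)$ for any Lipschitz map $\phi$.

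**Theorem 3** (Characterization of trajectory-wise convergence, proof in Appendix C). *Assume AS0–AS2, and let $H$ be spanning, for instance rough. Let $(A_n,Z_n)\in\mathfrak D_M$ come from graphs whose numbers of nodes tend to infinity, and let $(A,Z)\in\mathfrak D_M$. Let $X_n$ and $X$ be the solutions of (1). The following are equivalent.*

- **(a)** *There are permutations $\pi_n$ with $X_n^{\pi_n}\to X$ in $C([0,T];L^2)$.*
- **(b)** *For some channel $f$ and some interval $J\subset[0,T]$, we have $\int_IX_{n,f}(u,t)\,du\to\int_IX_f(u,t)\,du$ for each $t\in J$.*
- **(c)** *$t(\tau;A_n,Z_n)\to t(\tau;A,Z)$ for every tree function $\tau$.*
- **(d)** *There are permutations $\pi_n$ such that $(A_n^{\pi_n},Z_n^{\pi_n})$ satisfies (2).*
- **(e)** *There is one sequence of permutations along which every GNDE converges in the norm $\|\cdot\|_{T}$ of its own horizon.*

*A sequence of permutations that works in one of (a), (d), (e) works in all three.*

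**Discussion.** Statement (a) is the conclusion of YKT's Theorem 4, for the same model and in the same norm. So for a generic filter in their class AS0, condition (c) is the weakest possible hypothesis. No channels are added to the model, and $F=L=1$ is allowed.

The implication from (b) to (e) has no counterpart at finite depth. It says that the pooled output of one scalar model, watched for an arbitrarily short time, decides convergence for all widths and activations, including ReLU.

### 3.3 Convergence Rates

Let $W$ be a $\{0,1\}$-valued graphon and $W^+=\{W=1\}$. We sample as YKT do. The graph on $n$ nodes has the edge $ij$ when $I_i\times I_j$ meets $W^+$, and its features are the averages of $Z$ over the intervals $I_i$. Let $W_n$ be its step graphon, and let $d=T_W1$ and $d_n=T_{W_n}1$ be the degree functions. Let $q_i$ be the number of cells $I_i\times I_j$, $1\le j\le n$, that meet both $W^+$ and its complement.

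**Theorem 4** (Sharp rates for unweighted graphs, proof in Appendix D). *Assume AS0 and AS1, and let $Z$ be $\alpha$-Hölder. There is a constant $C$, independent of $n$, such that*
$$\|X_n-X\|_T\le C\big(n^{-\alpha}+\|d_n-d\|_2\big),\qquad \|d_n-d\|_2\le n^{-3/2}\Big(\sum_iq_i^2\Big)^{1/2}.$$
*Conversely, for every such $W$ and every $n$, the scalar model $\dot X=\mathrm{ReLU}(AX)$ with $Z=1$ satisfies $\|X_n(T)-X(T)\|_2\ge T\|d_n-d\|_2$.*

**Discussion.** If $\partial W^+$ has upper box-counting dimension $b$, then $\sum_iq_i\le n^{b+\epsilon}$ for large $n$. The trivial bound $q_i\le n$ then recovers the exponent $1-(b+\epsilon)/2$ of YKT's Theorem 6. Any bound $q_i=O(n^\beta)$ with $\beta<1$ raises that exponent by $(1-\beta)/2$.

For the band graphon $\mathbf 1\{|u-v|\le r\}$ and the threshold graphon $\mathbf 1\{u+v\le1\}$, the $q_i$ are bounded. With Lipschitz features the error is therefore $O(1/n)$, where YKT obtain $O(n^{-1/2+\epsilon})$.

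## 4 Examples

**Example 1 (Cycles do not matter).** Let graphs in $\mathfrak D_M$ converge to $(W,Z)$ in the sense of YKT, where $W$ has positive triangle density. Replace each graph by its bipartite double cover and duplicate the features. On duplicated signals, the new shift acts as half the old one. So the tree densities converge to those of $(W/2,Z)$, and every GNDE converges to the Graphon-NDE of $W/2$. The covers have no triangles, so they do not converge to the graphon $W/2$.

**Example 2 (Sparse graphs).** Fix $\theta\in(0,1/2)$. Join $i$ to $i\pm\lfloor\theta n\rfloor$ modulo $n$, and divide the adjacency matrix by two. The operators converge strongly to
$$Ax(u)=\tfrac12\big(x(u+\theta)+x(u-\theta)\big),$$
with arguments taken modulo one. Theorem 1 applies, although $A$ is not an integral operator.

**Example 3 (Finite depth is not enough).** Consider a network of finite depth that sees neighbourhoods of radius $\rho$, and take $a>2\rho+1$. Let $G$ be the disjoint union of two paths with $a$ and $a+2$ nodes. Let $G'$ be the disjoint union of two paths with $a+1$ nodes each. Set $Z=1$.

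The two graphs have the same radius-$\rho$ neighbourhoods, counted with multiplicity, so the outputs agree after relabelling. Their spectral radii differ, so some path density differs. Hence blow-ups of $G$, compared with the step graphon of $G'$, satisfy the analogue of (a) but not (c).

**Example 4 (The hypotheses cannot be omitted).** Take $F=L=1$ and $K=2$.

- *Filters.* Let $Z=1$ on $[0,\frac12)$ and $Z=2$ on $[\frac12,1]$. Let $W$ be the indicator of the two diagonal blocks, and let $W'(u,v)=Z(u)Z(v)/5$. Both operators map $Z$ to $Z/2$. So the model $\dot X=\tanh(X/2-AX)$, whose filter is constant, has the solution $X\equiv Z$ for both. The edge densities are $1/2$ and $9/20$.
- *Analyticity.* For ReLU, every filter with $h_0(t)<-M^2|h_1(t)|$ gives $X\equiv Z$ on all of $\mathfrak D_M$. These filters form an open set.
- *Positivity.* If $Z=0$, then $X\equiv0$ on every graph.

## 5 Implications and Future Work

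**Size transferability.** Since (3) is uniform over graphs, Theorem 3 has a version for two finite graphs that needs no limit object.

**Corollary 5** (proof in Appendix C). *Assume AS0–AS2, and let $H$ be spanning. Fix $M$, a channel $f$ and an interval $J$. For every GNDE $Y$ and every $\epsilon>0$ there is $\eta>0$ with the following property. If two pairs in $\mathfrak D_M$ give solutions $X,X'$ of (1) with*
$$\sup_{t\in J}\Big|\int_IX_f(u,t)\,du-\int_IX'_f(u,t)\,du\Big|\le\eta,$$
*then the laws of the paths $u\mapsto Y(u,\cdot)$ and $u\mapsto Y'(u,\cdot)$ are within $\epsilon$ in $\mathcal W_2$, for the uniform norm on paths.*

The number $\eta$ does not depend on the graphs or their sizes. An untrained scalar model with a Brownian filter can thus, in principle, certify transfer for any trained model.

**Future directions.** Our proof uses the Hahn–Banach theorem, and it gives no explicit value of $\eta$. It also leaves open which constant or polynomial filters, if any, are spanning.

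## References

- A. Agrachev and A. Sarychev (2022). Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.* 28.
- T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- O. Amran, T. Gilat and R. Levie (2026). A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785.
- J. Böker (2021). Graph similarity and homomorphism densities. arXiv:2104.14213.
- J. Böker, R. Levie, N. Huang, S. Villar and C. Morris (2023). Fine-grained expressivity of graph neural networks. arXiv:2306.03698.
- C. Bravo, A. Kozachinskiy and C. Rojas (2024). On dimensionality of feature vectors in MPNNs. *ICML*.
- H. Brezis (1970). On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.* 23, 261–263.
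- C. Cuchiero, M. Larsson and J. Teichmann (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.
- P. Friz and A. Shekhar (2013). Doob–Meyer for rough paths. *Bull. Inst. Math. Acad. Sin.* 8.
- J. Grebík and I. Rocha (2022). Fractional isomorphism of graphons. *Combinatorica* 42.
- P.-E. Jabin, D. Poyato and J. Soler (2025). Mean-field limit of non-exchangeable systems. *Comm. Pure Appl. Math.* 78.
- S. Janson (2013). *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs 4.
- G. Medvedev (2014). The nonlinear heat equation on dense graphs and graph limits. *SIAM J. Math. Anal.* 46.
- M. Poli et al. (2019). Graph neural ordinary differential equations. arXiv:1911.07532.
- L. Rauchwerger, S. Jegelka and R. Levie (2025). Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464.
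- W. Rudin (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.
- E. Sontag and Y. Wang (2008). Uniformly universal inputs. In *Analysis and Design of Nonlinear Control Systems*. Springer.
- H. Sussmann (1979). Single-input observability of continuous-time systems. *Math. Systems Theory* 12.
- M. Yan, C. Kulick and S. Tang (2025). On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923.
- M. Yan, Z. Wang and S. Tang (2026). Zero-shot size transfer for neural ODEs on sparse random graphs: graphon limits and adjoint convergence. arXiv:2606.26662.
- D. Zhou (2024). Coupling and tensorization of kinetic theory and graph theory. arXiv:2412.14512.

## Appendix A. Stability Analysis and Proof of Theorem 1

We follow the Grönwall argument of YKT, but test the difference of the operators only on signals that actually occur. Let $X$ solve (1) for $(A,Z)$, with hidden layers $X^{(\ell)}(t)$. Define
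$$\mathcal K=\{A^kX_g^{(\ell)}(t):\ 0\le k<K,\ 0\le\ell<L,\ 1\le g\le F,\ t\in[0,T]\}.$$
Let $h_T=\max_{i,t}|H_i(t)|$ and $\kappa=\max\{1,L_\sigma KFh_T\}$.

**Lemma 6.** *Let $X'$ solve (1) for $(A',Z')$, and put $r=\sup_{x\in\mathcal K}\|(A'-A)x\|_2$. Then*
$$\|X'-X\|_T\le e^{T\kappa^L}\big(\|Z'-Z\|_2+LK\sqrt F\,r\big).$$

*Proof.* The identity $A'^k-A^k=\sum_{j<k}A'^{\,k-1-j}(A'-A)A^j$ gives
$$\|(A'^k-A^k)X^{(\ell)}\|_2\le K\sqrt F\,r\qquad(k<K,\ \ell<L).$$
Each filter matrix has spectral norm at most $Fh_T$. So the errors $e_\ell=\|X'^{(\ell)}-X^{(\ell)}\|_2$ satisfy $e_\ell\le\kappa(e_{\ell-1}+K\sqrt F r)$. Hence $e_L\le\kappa^L(e_0+LK\sqrt Fr)$.

Put $\varphi(t)=\|Z'-Z\|_2+\int_0^te_L$. Then $e_0\le\varphi$, and so $\varphi'\le\kappa^L(\varphi+LK\sqrt Fr)$. Minkowski's inequality gives $\|X'-X\|_T\le\varphi(T)$, and Grönwall's inequality finishes the proof. ∎

*Proof of Theorem 1.* The closed subspace $L^2(\mathcal C(A,Z))$ contains each $Z_f$ and is preserved by $A$ and by $\sigma$. By Picard iteration it contains $\mathcal K$. The set $\mathcal K$ is compact, being a finite union of continuous images of $[0,T]$. The operators $A_n-A$ have norm at most two and tend to zero at each point of $\mathcal K$. They therefore tend to zero uniformly on $\mathcal K$, and Lemma 6 applies. ∎

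## Appendix B. Proof of Theorem 2

### B.1 One equation for all graphs

Fix $M$. Let $\mathcal B$ be the space of families $g=(g_{A,Z})_{(A,Z)\in\mathfrak D_M}$ of functions in $L^\infty(I)$ for which $\|g\|=\sup\|g_{A,Z}\|_\infty$ is finite. With pointwise operations, $\mathcal B$ is a commutative Banach algebra. Applying $A$ in the component $(A,Z)$ defines a contraction $\mathbf A$ of $\mathcal B$. The features define a point $\mathbf Z$ of $E:=\mathcal B^F$.

A smooth function $\phi:\mathbb R^d\to\mathbb R$ acts pointwise as a smooth map $\mathcal B^d\to\mathcal B$, with derivative $v\mapsto\sum_j\partial_j\phi(y)v_j$ at $y$. The map induced by $\sigma$ is real analytic, because $\sigma$ satisfies uniform Cauchy estimates on bounded intervals. Thus
$$V_h(x):=\mathrm{NN}(x;\mathbf A,h)$$
is jointly real analytic on $E\times\mathbb R^P$. It is also globally Lipschitz in $x$, locally uniformly in $h$. Each $V_h$ has a flow $e^{sV_h}$, defined for all real $s$, whose orbits are real analytic in $s$.

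Let $\mathbf X\in C^1([0,T];E)$ solve $\dot{\mathbf X}=V_{H(t)}(\mathbf X)$ with $\mathbf X(0)=\mathbf Z$. Its components are the solutions of (1). By Grönwall's inequality, solutions of this equation, forward or backward in time, depend continuously on the filter in the uniform norm.

Let $\mathcal T\subset\mathcal B$ be the closed linear span of the tree functions $\tau(\mathbf A,\mathbf Z)$. Property (3) says that $\mathcal T$ lies in the closed span of $\mathbf X_f(J)$.

### B.2 Ridge functions without biases

We use two forms of the Müntz–Szász theorem (Rudin, 1987, Theorem 15.26). Let $\Lambda$ be a set of positive integers.

- If $\sum_{j\in\Lambda}1/j=\infty$, then the powers $s^j$, $j\in\Lambda$, span a dense subspace of $C[a,b]$ whenever $0<a<b$.
- If the sum is finite, then their closed span in $C[0,1]$ contains no other positive power of $s$.

**Lemma 7.** *Let $\psi$ be real analytic, Lipschitz and not linear, with $\psi(0)=0$. Let $Q\subset\{\xi\in\mathbb R^d:\xi_1>0\}$ be compact. Then the functions $\xi\mapsto\psi(w\cdot\xi)$, $w\in\mathbb R^d$, span a dense subspace of $C(Q)$.*

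*Proof.* The set $\Lambda=\{j:\psi^{(j)}(0)\ne0\}$ contains some $k\ge2$. Suppose that $\sum_{j\in\Lambda}1/j<\infty$. Then there is a signed measure $\nu$ on $[0,1]$ with $\int s^kd\nu=1$ and $\int s^jd\nu=0$ for all other $j\in\Lambda$. The function $\lambda\mapsto\int\psi(\lambda s)\,d\nu(s)$ is real analytic. It equals $\psi^{(k)}(0)\lambda^k/k!$ near zero, and hence everywhere. But it is $O(|\lambda|)$, because $\psi$ is Lipschitz. This contradiction shows that the sum diverges.

Now let a signed measure $\mu$ on $Q$ annihilate all the functions $\psi(w\cdot\xi)$. Differentiating at $w=0$ shows that $\mu$ annihilates every monomial whose degree lies in $\Lambda$. Let $m$ be a monomial of degree $k_0$ in $\xi_2,\dots,\xi_d$. Then
$$\int\xi_1^{j}\,\xi_1^{-k_0}m\,d\mu=0\qquad(j\in\Lambda,\ j\ge k_0).$$
By the Müntz–Szász theorem, $\int\theta(\xi_1)\,m\,d\mu=0$ for every continuous $\theta$. So $\mu$ annihilates all polynomials, and $\mu=0$. ∎

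### B.3 Roughness gives an invariant set

Fix an interval $J$. Let $\mathcal I$ be the set of real analytic functions $g:E\to\mathbb R$ that vanish on $\mathbf X(J)$. Let $\mathcal R$ be their common zero set. It is closed and contains $\mathbf X(J)$.

**Lemma 8.** *If $H$ is rough, then $\mathcal R$ is invariant under $e^{sV_h}$ for all $s\in\mathbb R$ and $h\in\mathbb R^P$. Moreover, $\mathbf Z\in\mathcal R$.*

*Proof.* **Step 1.** Let $U=H^{(k)}$ satisfy (4). Let $q$ be a $C^1$ function on $J\times\mathbb R^P$ with $q(t,U(t))=0$ on $J$. We claim that $\partial_{h_i}q(t,U(t))=0$ on $J$ for every $i$.

Suppose this fails at $t_0$. On a convex neighbourhood of $(t_0,U(t_0))$, the derivative $\partial_{h_i}q$ is bounded away from zero and the other partial derivatives are bounded. The mean value theorem then gives
$$|U_i(s)-U_i(t)|\le C\Big(|s-t|+\sum_{j\ne i}|U_j(s)-U_j(t)|\Big)$$
for all $s,t\in J$ near $t_0$. This contradicts (4).

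**Step 2.** Let $p:E\times\mathbb R^P\to\mathbb R$ be smooth, with $p(\mathbf X(t),H(t))=0$ on $J$. We claim that each $\partial_{h_i}p$ has the same property.

If $k=0$, apply Step 1 to $q(t,h)=p(\mathbf X(t),h)$. If $k\ge1$, then $\mathbf X$ is of class $C^{k+1}$. Differentiating the identity $k$ times gives
$$\sum_ja_j(t)U_j(t)+r(t)=0,\qquad a_j=\partial_{h_j}p(\mathbf X,H).$$
Here $r$ is a smooth function of $\mathbf X,\dots,\mathbf X^{(k)},H,\dots,H^{(k-1)}$. So $r$ and the $a_j$ are of class $C^1$, and Step 1 applies to $q(t,h)=\sum_ja_j(t)h_j+r(t)$.

**Step 3.** Let $g\in\mathcal I$, and put $p(x,h)=Dg(x)[V_h(x)]$. Differentiating $g(\mathbf X(t))=0$ gives $p(\mathbf X(t),H(t))=0$ on $J$. By repeated use of Step 2, all $h$-derivatives of $p$ vanish at $(\mathbf X(t),H(t))$. Since $p$ is analytic in $h$, we get $p(\mathbf X(t),h)=0$ for every $h$. Thus $\mathcal I$ is closed under differentiation along each $V_h$.

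For $x\in\mathcal R$ and $g\in\mathcal I$, all derivatives of the analytic function $s\mapsto g(e^{sV_h}x)$ therefore vanish at zero. So this function vanishes identically, which proves invariance.

**Step 4.** Take $t_1\in J$, and approximate $H$ uniformly on $[0,t_1]$ by step functions. Solve the corresponding equations backward from $\mathbf X(t_1)$. By Step 3, the values at time zero lie in $\mathcal R$. They converge to $\mathbf Z$, and $\mathcal R$ is closed. ∎

### B.4 Tangent vector fields

From now on $H$ is rough. Let $\mathcal U$ be the set of $x\in E$ such that $x_1\ge c$ for some constant $c>0$. It is open and contains $\mathbf Z$. For $x\in\mathcal R\cap\mathcal U$, define
$$T_x=\{v\in E:\ \operatorname{dist}(x+sv,\mathcal R)=o(|s|)\text{ as }s\to0\}.$$
This set is closed and stable under multiplication by real numbers. It contains the velocity at $x$ of every differentiable curve in $\mathcal R$ through $x$.

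Let $\mathcal N$ be the set of smooth fields $V:\mathcal U\to E$ with $V(x)\in T_x$ for all $x\in\mathcal R\cap\mathcal U$. By Lemma 8, it contains every $V_h$.

We use the following theorem of Brezis (1970). Let $V$ be a locally Lipschitz field on an open subset of a Banach space, and let $\mathcal F$ be a relatively closed subset. If $\operatorname{dist}(x+sV(x),\mathcal F)=o(s)$ as $s\downarrow0$ for all $x\in\mathcal F$, then integral curves starting in $\mathcal F$ remain in $\mathcal F$. Applied to $\pm V$, it shows that the local flow of each $V\in\mathcal N$ preserves $\mathcal R\cap\mathcal U$ in both time directions.

**Lemma 9.** *The set $\mathcal N$ is a linear space, closed under the bracket $[U,V]=DV[U]-DU[V]$. It contains every smooth field $V$ such that, at each $x\in\mathcal U$, the vector $V(x)$ lies in the closure of $\{V'(x):V'\in\mathcal N\}$.*

*Proof.* The last assertion holds because $T_x$ is closed. Let $U,V\in\mathcal N$ and $x\in\mathcal R\cap\mathcal U$. The curve $s\mapsto e^{sU}e^{sV}x$ lies in $\mathcal R$ and has velocity $U(x)+V(x)$. So $U+V\in\mathcal N$.

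For small $r$, the curve $s\mapsto e^{-rU}e^{sV}e^{rU}e^{-sV}x$ lies in $\mathcal R$ and passes through $x$ at $s=0$. Its velocity there is $r[U,V](x)+o(r)$. Dividing by $r$ and letting $r\to0$ gives $[U,V](x)\in T_x$. ∎

Fix the channel $f$, and let $e_f$ be the corresponding unit vector. Let $\mathcal S$ be the set of smooth maps $g:\mathcal U\to\mathcal B$ with $ge_f\in\mathcal N$. Write $\partial$ for the derivative with respect to $x_f$. By Lemma 9, $\mathcal S$ is a linear space. It is closed under pointwise approximation of smooth maps, and under the bracket
$$[g,g']=\partial g'[g]-\partial g[g'] .$$

**Lemma 10.** *The space $\mathcal S$ contains $1,x_1,\dots,x_F$, and it is closed under products and under $\mathbf A$.*

*Proof.* **Step 1: functions of one hop.** Put $y=(x_1,\dots,x_F,\mathbf Ax_f)$, and let $w\in\mathbb R^{F+1}$. Choose $h$ as follows. The first layer outputs $\sigma(w\cdot y)$ in channel $f$. Each later layer multiplies channel $f$ by a number $\delta$ before applying $\sigma$. All other coefficients are zero. Then $V_h=\psi(w\cdot y)e_f$, where
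$$\psi(z)=\sigma(\delta\sigma(\cdots\delta\sigma(z)\cdots))$$
contains $L$ copies of $\sigma$.

The function $\psi$ is analytic and Lipschitz, and $\psi(0)=0$. We can choose $\delta$ so that it is not linear.

- If $\sigma'(0)\ne0$, then $\psi/(\delta\sigma'(0))^{L-1}\to\sigma$ pointwise as $\delta\to0$. So a small $\delta\neq0$ works.
- If $\sigma'(0)=0$, take $\delta=1$. Then $\psi$ is nonconstant and $\psi'(0)=0$.

At each $x\in\mathcal U$, the values of $y$ lie in a compact subset of $\{\xi_1>0\}$. Lemmas 7 and 9 now give
$$\phi(y)\in\mathcal S\quad\text{for every smooth }\phi:\mathbb R^{F+1}\to\mathbb R. \tag{5}$$
In particular, $1,x_1,\dots,x_F\in\mathcal S$.

**Step 2: products.** For $\omega\ge1$, put $s_\omega=\omega^{-1}\sin(\omega x_f)$. It lies in $\mathcal S$ by (5). We claim that for all smooth $G,g:\mathcal U\to\mathcal B$, at each fixed $x$,
$$[Gs_\omega,[s_\omega,g]]=Gg+O(1/\omega)\qquad(\omega\to\infty). \tag{6}$$
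Write $g_\omega=[s_\omega,g]=\partial g[s_\omega]-\cos(\omega x_f)g$. For $v\in\mathcal B$,
$$\partial g_\omega[v]=\partial^2g[s_\omega,v]+\partial g[\cos(\omega x_f)v]-\cos(\omega x_f)\,\partial g[v]+\omega\sin(\omega x_f)\,vg .$$
Take $v=Gs_\omega$, which has norm $O(1/\omega)$. The first three terms are $O(1/\omega)$, so
$$\partial g_\omega[Gs_\omega]=\sin^2(\omega x_f)\,Gg+O(1/\omega).$$
Next, $g_\omega=-\cos(\omega x_f)g+O(1/\omega)$. Hence
$$\partial(Gs_\omega)[g_\omega]=s_\omega\,\partial G[g_\omega]+G\cos(\omega x_f)\,g_\omega=-\cos^2(\omega x_f)\,Gg+O(1/\omega).$$
Subtracting the last two formulas proves (6).

By (6), we have $Gg\in\mathcal S$ whenever $g\in\mathcal S$ and $Gs_\omega\in\mathcal S$ for all $\omega$. Apply this first with $G=s_{\omega'}$, which is allowed by (5). It shows that $\mathcal S$ is closed under multiplication by each $s_{\omega'}$. So every $G\in\mathcal S$ is allowed, and $\mathcal S$ is closed under products.

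**Step 3: the shift.** Let $g\in\mathcal S$ and $z=\mathbf Ax_f$. Since $\partial z[g]=\mathbf Ag$,
$$[g,\omega^{-1}\sin\omega z]=\cos(\omega z)\,\mathbf Ag+O(1/\omega),\qquad [g,\omega^{-1}\cos\omega z]=-\sin(\omega z)\,\mathbf Ag+O(1/\omega).$$
By (5) and Step 2, the map
$$\cos(\omega z)\,[g,\omega^{-1}\sin\omega z]-\sin(\omega z)\,[g,\omega^{-1}\cos\omega z]$$
belongs to $\mathcal S$. It tends to $\mathbf Ag$ at each $x$, so $\mathbf Ag\in\mathcal S$. ∎

### B.5 Conclusion

*Proof of Theorem 2.* **Part 1.** Let $\vartheta$ be a bounded linear functional on $\mathcal B$ that vanishes on $\mathbf X_f(J)$. The function $x\mapsto\vartheta(x_f)$ belongs to $\mathcal I$, so it vanishes on $\mathcal R$. By Lemma 8, $\mathbf Z\in\mathcal R\cap\mathcal U$. Being linear and continuous, the same function vanishes on $T_{\mathbf Z}$.

By Lemma 10, the map $x\mapsto\tau(\mathbf A,x)$ lies in $\mathcal S$ for every tree function $\tau$. Thus $\tau(\mathbf A,\mathbf Z)e_f\in T_{\mathbf Z}$, and so $\vartheta(\tau(\mathbf A,\mathbf Z))=0$. The Hahn–Banach theorem gives (3).

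**Part 2.** Fix $i$ and $J$. For large $m\equiv i\pmod P$, choose $s,t\in J$ at distance $\pi/(m!)^2$ where $\sin((m!)^2\,\cdot)$ takes the values $1$ and $-1$. Between these points, the $m$-th term of $\Xi$ changes by $2/m!$. Summed over all coordinates, the earlier terms change by at most $2\pi/(m\cdot m!)$, and the later terms by at most $2/(m\cdot m!)$. Both $|s-t|$ and the increment of $H^0$ are $O((m!)^{-2})$. So (4) holds for $H^0+\epsilon\Xi$ when $m$ is large.

For Brownian motion, take disjoint subintervals of $J$ with lengths $\delta_m\to0$, and write $\Delta$ for the increment over one of them. For each $C$, the events
$$|\Delta B_i|>C\Big(\sqrt{\delta_m}+\sum_{j\ne i}|\Delta B_j|\Big)$$
are independent and have the same positive probability. Almost surely, infinitely many of them occur. This holds simultaneously for all $i$, all integers $C$ and all $J$ with rational endpoints. Since $\delta_m$ and $\Delta H^0$ are $o(\sqrt{\delta_m})$, condition (4) follows.

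**Part 3.** Fix an integer $M$, a channel $f$, an interval $J$ with rational endpoints, a tree function $\tau$ and a rational $\epsilon>0$. Let $O$ be the set of continuous filters for which (3) holds for some times and coefficients. By continuous dependence, $O$ is open in the uniform norm. By Part 1, it contains every rough filter.

For finite $k$, rough filters are dense in $C^k$. Indeed, by Part 2 we may add to any polynomial a small nonzero multiple of a $k$-fold primitive of $\Xi$. So $O\cap C^k$ is open and dense in $C^k$. By openness, the polynomials in $O$ are dense in every $C^k$, and hence in $C^\infty$. The spanning filters are the intersection of these countably many sets $O$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 5

*Proof of Theorem 3.* Write $\tau_n=\tau(A_n,Z_n)$ and $\tau_\infty=\tau(A,Z)$. We first record that, for any fixed labelling,
$$\|\tau_n-\tau_\infty\|_2\to0\ \text{ for all }\tau\quad\Longrightarrow\quad(2). \tag{7}$$
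Indeed, the features are tree functions, so they converge. Also,
$$\|A_n\tau_\infty-A\tau_\infty\|_2\le\|\tau_\infty-\tau_n\|_2+\|A_n\tau_n-A\tau_\infty\|_2 .$$
The right side tends to zero, because applying the shift to $\tau$ gives another tree function. The $\tau_\infty$ span a dense subspace of $L^2(\mathcal C(A,Z))$, and the operators are uniformly bounded. This proves (7).

**(a) ⇒ (b).** Node averages are continuous on $L^2$ and do not depend on the labelling.

**(b) ⇒ (c).** Given $\tau$ and $\epsilon$, integrate (3) for the pairs $(A_n,Z_n)$ and $(A,Z)$. This gives
$$\limsup_n|t(\tau;A_n,Z_n)-t(\tau;A,Z)|\le2\epsilon.$$

**(c) ⇒ (d).** Enumerate the tree functions. Let $\xi_n^k$ and $\xi^k$ be the vectors formed by the first $k$ of them, for $(A_n,Z_n)$ and $(A,Z)$ respectively. For fixed $k$, these take values in a fixed cube. Their mixed moments are tree densities, since products of tree functions are tree functions. So the law of $\xi_n^k$ converges to that of $\xi^k$ in $\mathcal W_2$.

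Let $E_n$ denote averaging over the intervals of the $n$-th graph. Their lengths tend to zero, so $E_n\xi^k\to\xi^k$ in $L^2$. The laws of $\xi^k_n$ and $E_n\xi^k$ are empirical measures with the same number of points. By Birkhoff's theorem on doubly stochastic matrices, their $\mathcal W_2$-distance is attained by a permutation. Hence
$$\epsilon_{n,k}:=\min_\pi\|(\xi_n^k)^\pi-\xi^k\|_2\to0\qquad(n\to\infty).$$
Choose $k(n)\to\infty$ so slowly that $\epsilon_{n,k(n)}\to0$, and let $\pi_n$ attain this minimum. Tree functions commute with relabelling, so (7) gives (d).

**(d) ⇒ (e).** For Lipschitz $\phi$, we have $\phi(Z_n^{\pi_n})\to\phi(Z)$ in $L^2$ and $\mathcal C(A,\phi(Z))\subset\mathcal C(A,Z)$. Apply Theorem 1.

**(e) ⇒ (a)** is a special case.

The last two implications keep the permutations. Conversely, if (a) holds along $\pi_n$, then (3) shows that every tree function converges in $L^2$ along $\pi_n$. By (7), statement (d) holds with the same permutations. ∎

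*Proof of Corollary 5.* The space $\mathcal T$ is a closed unital algebra, invariant under $\mathbf A$. By the Weierstrass theorem, it is closed under continuous functions of finitely many elements. Picard iteration shows that the solutions $Y$ for all pairs form a $C^1$ curve $\mathbf Y$ with coordinates in $\mathcal T$. In particular, for every pair and almost every $u$, the path $Y(u,\cdot)$ is Lipschitz with one common constant.

Choose a finite time grid so fine that two such paths differ uniformly by at most $\epsilon/2$ plus the distance between their vectors of grid values. The grid values of $\mathbf Y$ form a vector $\xi$ with coordinates in $\mathcal T$, which takes values in a fixed cube.

The probability measures on this cube form a $\mathcal W_2$-compact set, and moments separate them. So there are finitely many monomials $m$ and a number $\eta'>0$ with the following property: two laws whose integrals of these monomials agree within $\eta'$ are within $\epsilon/2$ in $\mathcal W_2$.

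Each $m(\xi)$ lies in $\mathcal T$. It is therefore within $\eta'/3$ of a finite sum $\sum_jc_j\mathbf X_f(t_j)$ with $t_j\in J$. Choose $\eta$ so that $\eta\sum_j|c_j|\le\eta'/3$ for each of these sums. Under the hypothesis of the corollary, the two laws of $\xi$ are then within $\epsilon/2$. An optimal coupling of them lifts to a coupling of the path laws, whose cost is at most $\epsilon$. ∎

## Appendix D. Proof of Theorem 4

By construction, $W_n\ge W$ almost everywhere. Hence, for bounded $x$,
$$|(T_{W_n}-T_W)x|\le\|x\|_\infty\,(d_n-d)\quad\text{almost everywhere.}$$
The features are bounded and $T_W$ is a contraction on $L^\infty$, so the set $\mathcal K$ is bounded in $L^\infty$. Hölder continuity gives $\|Z_n-Z\|_2=O(n^{-\alpha})$. The first estimate now follows from Lemma 6.

The graphons $W_n$ and $W$ differ only on cells that meet both $W^+$ and its complement. Therefore $0\le d_n-d\le q_i/n$ almost everywhere on $I_i$, which gives the second estimate.

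For the lower bound, the solutions are positive, so ReLU acts as the identity. Thus $X(t)=e^{tT_W}1$ and $X_n(t)=e^{tT_{W_n}}1$. Since $W_n\ge W\ge0$, every term of the series
$$X_n(T)-X(T)=\sum_{k\ge1}\frac{T^k}{k!}\big(T_{W_n}^k-T_W^k\big)1$$
is nonnegative. The first term is $T(d_n-d)$, and taking $L^2$ norms completes the proof. ∎
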